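# SetMark: Sample Compression Without Side Information via Channel Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample compression scheme keeps a few examples of a sample and reconstructs from them a hypothesis that fits the whole sample. In the basic model the retained set is all that the reconstructor sees, but most general constructions also send it a string of auxiliary bits. For binary classification with unrestricted reconstruction, these bits were recently shown to be removable. For proper compression, and for multiclass compression with arbitrary labels, the only general conversion we know of has exponential cost. We introduce SetMark, which turns any scheme that retains $k$ examples and sends $b$ bits into one that retains an unordered set of $O(b\log k+k\log^2k)$ examples and sends nothing else. The new scheme outputs only hypotheses that the old one could output, so properness is preserved. The bound does not depend on the domain, the label set or the sample size, and it is optimal up to the logarithmic factors. The construction treats the bits as a watermark carried by the choice of retained examples. This channel can have very little capacity. Our main step shows that whenever it does, the message can be shortened to match. As a consequence, the optimal size of proper compression without side information for VC dimension $d$ is $2^{\Theta(d)}$.

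## 1. Introduction

Sample compression [2, 3] has two standard definitions. Under the first, the compressor keeps a small set of labeled examples, and the reconstructor sees only that set. We call such a scheme *plain*. Under the second, the compressor may also send a few bits, called *side information*. General existence theorems are usually proved in the second model [4, 5, 6, 9], where the bits record the roles of the retained examples.

Whether the two models have the same power is known only in a special case. A recent result removes side information from binary schemes at constant-factor cost, but the resulting scheme need not be proper [8, Lemma 50]. In general one can write the message into the cardinality of the retained set, which costs exponentially many examples. This leaves two questions:

**Q1)** How many examples are needed to replace $b$ bits, if the reconstructor must keep to its original hypotheses?

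**Q2)** Can one conversion achieve this for all learning problems, whatever the domain and the labels?

We answer Q1 up to logarithmic factors and answer Q2 affirmatively.

Our starting point is the ArcMark watermark of Gilani et al. [1]. They embed a message in text by choosing among tokens that are acceptable anyway. Only the encoder knows which tokens were available. They therefore treat the task as channel coding with a state known to the encoder, spread the message over the whole text with a random code, and decode it jointly. A compressor has a similar freedom: it must keep certain examples, but may add any others from the sample. The sample is the channel state, and the reconstructor never sees it.

The difficulty is that compression allows no random key and no error. On an infinite domain, Ramsey's theorem shows that any finite-valued hash of bounded-size sets depends only on cardinality inside some infinite subset. No fixed code can therefore carry a long message on every sample. We get around this by applying the code to the behavior of the original scheme on the retained set. Where that behavior varies, there is capacity. Where it does not, the important examples can be moved into a few contiguous blocks, whose positions are cheap to describe.

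Our contributions are as follows:

- We give a conversion of size $O(b\log k+k\log^2k)$ that preserves the range of the reconstructor (Theorem 4.1).
- We show that size $\Omega(k+b)$ is necessary, and that the cost can be exponential for objectives that are not checked one example at a time (Proposition 4.2).
- We determine the size of plain proper compression for VC classes, and the value of ordering the retained examples up to one logarithm (Section 5).

### 1.1. Related Work

**Compression with side information.** Moran and Yehudayoff [4] gave schemes of size $2^{O(d)}$ for VC dimension $d$. Cai et al. [5] reduced this to $O(d^2\log^2d)$ examples and $O(d\log^2d)$ bits. Chernikov [6] gave proper schemes of size $2^{O(d)}$, and Hanneke and Shaeiri [7] proved a matching lower bound. Multiclass and regression schemes appear in [9, 10], and monotone schemes in [11].

**Removing side information.** The closest result is [8, Lemma 50]. It converts a binary scheme into an unlabeled scheme of size $O(d+k+b+1)$, and it too begins by ordering the domain. In that setting it is sharper than our theorem and also removes the labels. The same paper shows that an unlabeled scheme cannot always be kept proper. We keep the labels, and in return preserve the hypotheses and allow arbitrary label sets. If retained examples may be ordered or repeated, as in [11, 12], the order itself can store bits. Our schemes use neither.

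**Techniques.** Coding with a state known to the encoder goes back to Shannon [13]. Lemma C.1 is the standard random binning argument used for memories with defects [14, 15]. The relation between interchangeable neighbors and the number of ordered substructures is familiar from [16]. Our bound on description length was suggested by the short descriptions of low-sensitivity Boolean functions in [17]. The proof of Theorem 4.1 uses no result from these papers.

## 2. Problem Statement

**Notation.** Logarithms are base 2 and $[n]=\{1,\dots,n\}$. We write $P+x$ and $P-x$ for adding and removing a point. Let $Z$ be the set of possible labeled examples, with an arbitrary fixed linear order. For finite $P\subseteq Z$:

- The *position* of a point is its rank in $P$, and distances in $P$ are differences of positions. The subset at positions $I$ is $P[I]$.
- An *interval* of $P$ is a set of consecutive points, and a *pair* of $P$ is an interval with two points. The successor of $x$ is $x^+$.
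- For $U\subseteq P$, the *runs* of $U$ are the maximal intervals of $P$ inside $U$. Its *gaps* are the maximal nonempty intervals of $P$ outside $U$.

**Schemes.** Let $\mathcal H$ be a set of hypotheses, with an arbitrary relation "$h$ fits $z$". A hypothesis fits a set if it fits each member. A *sample* is a finite subset of $Z$.

A *$(k,b)$-reconstructor* $\rho$ assigns a hypothesis $\rho(A,\beta)$ to each $A\subseteq Z$ with $|A|\le k$ and each $\beta\in[2^b]$. We call $A$ the *kernel* of this hypothesis. If $\rho$ is only partly defined, we extend it by a fixed value from its range. A kernel $A\subseteq S$ is *valid* for $S$ if some $\rho(A,\beta)$ fits $S$.

A *$(k,b)$-scheme* for a family of samples is a reconstructor under which each of them has a valid kernel. A plain scheme of size $u$ is a $(u,0)$-scheme. For a concept class, the family consists of the realizable samples, and the scheme is *proper* if its range lies in the class.

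The relation $h(x)=y$ gives binary and multiclass compression. The relations $y\in h(x)$, $|h(x)-y|\le\varepsilon$ and $z\in h$ give list compression, regression with uniform error, and monotone compression.

**Tables.** A *pointer* into a finite set $B$ is a tuple $(I,\beta)$ with $I\subseteq[|B|]$, $|I|\le k$ and $\beta\in[2^b]$. It names the hypothesis $\rho(B[I],\beta)$. The *table* $\tau(B)$ records $|B|$ and, for each pointer and each position, whether the named hypothesis fits the example at that position. It determines the table of every $B[I]$.

A pair $\{x,y\}$ of $B$ is *split in $B$* if $\tau(B-x)\ne\tau(B-y)$. The *split pattern* of $B$ is the set of positions at which split pairs begin. Each table entry involves at most $k+1$ points, which gives two facts:

**(T1)** If a pair $e$ of $B$ is split in $U$, where $e\subseteq U\subseteq B$, then it is split in $B$.

**(T2)** If $e$ is split in $B$, then it is split in some such $U$ with $|U|\le k+2$.

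## 3. SetMark: Compression Without Side Information

Assume $k\ge1$, and let $J$ be the least integer with $4^J\ge k+2$. For $0\le i\le J$ put
$$\lambda_i=2^{15}4^i,\qquad g_i=4^{J-i},\qquad\text{so that}\qquad g_i\lambda_i=\lambda_J .$$
For an integer $u$ define
$$m=\lceil C_1(b+k\log u)\rceil,\qquad q=\lceil C_2(b/k+\log u)\rceil,\qquad n=q\lambda_J .$$
Here $C_1$ is a large absolute constant and $C_2$ is large in terms of $C_1$. The size of our scheme is the least $u\ge2$ satisfying $u\ge4(J+2)n$. For large $C_2$ we have
$$q\ge10^5,\qquad m\le10^{-6}n,\qquad 2J+1\le2\log u\le q/1000. \tag{1}$$

SetMark has three stages:

1. **Marking:** the compressor marks examples by a rule that the reconstructor can repeat.
2. **Embedding:** it retains the necessary examples, and chooses further ones so that the set carries a message.
3. **Decoding:** the reconstructor reads the message and uses it to locate a valid kernel.

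**Marking.** Let $\Gamma$ be the set of points marked so far. A *level-$i$ certificate* is a tuple $(V;D_1,\dots,D_{g_i})$ of subsets of $S$ with these properties:

- $|V|\le6k$, and each $D_j$ has $2\lambda_i+2$ points.
- The spans $[\min D_j,\max D_j]$ are disjoint and contain no point of $\Gamma$.
- The two middle points $x_j<y_j$ of $D_j$ form a pair of $V$ that is split in $V$.

Being a certificate depends only on the tuple and on $\Gamma$. Fix one linear order on all such tuples over $Z$.

Put $V_j=V\setminus\{x_j,y_j\}$. The *$j$th cut* of the certificate is the last point $a\in S$ with
$$x_j\le a<y_j\qquad\text{and}\qquad \tau(V_j+a)=\tau(V_j+x_j).$$
The pair $\{a,a^+\}$ of $S$ is then split in $V_j\cup\{a,a^+\}$.

Let $M_0$ consist of the points within distance $2\lambda_0$ of $\min S$ or $\max S$. Level $i=1,\dots,J$ proceeds as follows.

1. Set $\Gamma=M_{i-1}$. While a level-$i$ certificate exists, add all points and all cuts of the first one to $\Gamma$. If this happens $q$ times, halt with a *split exit*.
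2. Otherwise call the resulting set $\Gamma_i$. Let $M_i$ consist of the points of $S$ within distance $2\lambda_i$ of $\Gamma_i$. If $|M_i\setminus\Gamma_i|>n$, halt with a *gap exit*.
3. Otherwise level $i$ is *passed*.

Level $0$ counts as passed.

**Embedding.** A sample with at most $u$ points is retained whole. For a larger sample, the compressor chooses a retained set $B$ in one of the modes below. It announces the mode through $c=|B|\bmod(2J+2)$. A fixed code $F_c$ maps a *signature* of $B$ to a message.

| $c$ | Mode | Signature | Message |
|---|---|---|---|
| $0$ | table | $\tau(B)$ | a pointer |
| $1$ | final | none | none |
| $2i$ | gap, level $i$ | positions of $\Gamma_i$ in $B$ | a union $I$ of at most $36g_i$ intervals of $[u]$ |
| $2i+1$ | split, level $i$ | split pattern of $B$ | a union $I$ of at most $36g_i$ intervals of $[u]$ |

Appendix C constructs the codes and the sets $B$.

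**Decoding.** In table mode, the reconstructor outputs the hypothesis named by the pointer. In the other modes it runs the marking rule on $B$ as far as needed. It sets $W=M_J$ in final mode, and $W=M_{i-1}\cup B[I]$ in the gap and split modes. It then outputs the first hypothesis that has its kernel in $W$ and fits $B$.

If a step is undefined, or if the result does not fit $B$, it outputs instead the first hypothesis that has its kernel in $B$ and fits $B$. If there is none, it outputs $\rho(\emptyset,1)$. We denote the output by $R(B)$.

## 4. Capacity of a Retained Set

**Assumptions.** The sets $Z$ and $\mathcal H$ and the map $\rho$ are arbitrary. We use only the fact that a hypothesis fits a sample exactly when it fits each example.

The next theorem rests on a comparison made at every level. If the marking rule exits at level $i$, the compressor can choose among $2^{\Omega(qg_i)}$ signatures. Because level $i-1$ was passed, it needs to send only $O(g_i\log u)$ bits. If no level exits, it needs to send nothing. The proof is in Appendices A–D.

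**Theorem 4.1.** *Let $k\ge1$ and $b\ge0$ be integers. There is*
$$u=O\big(b\log(k+1)+k\log^2(k+1)\big)$$
*with the following property. For every $(k,b)$-reconstructor $\rho$ there is a map $R$, from sets of at most $u$ examples into the range of $\rho$, such that every sample $S$ with a valid kernel has a subset $B$ with $|B|\le u$ for which $R(B)$ fits $S$.*

*In particular, every $(k,b)$-scheme yields a plain scheme of size $u$, which is proper if the original is.*

The converse bounds are elementary and are proved in Appendix E.

**Proposition 4.2.**

1. *For all $k$ and $b$, some binary class has a proper $(k,b)$-scheme but no plain scheme of size less than $(k+b)/5$.*
2. *Suppose the goal is instead to match the empirical squared loss of the best of $2^b$ given constants. Then $b$ bits and no examples suffice. Without side information, $2^{b/2}-2$ examples can be necessary, even if repeated observations may be retained as a multiset.*

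## 5. Consequences

### 5.1. Proper Compression

Chernikov [6] proves that every nonempty binary class of VC dimension at most $d$ has a proper labeled scheme whose kernel and side information have total size $2^{O(d)}$. Hanneke and Shaeiri [7] prove that, for all large $d$, some class of VC dimension $d$ forces every proper scheme to retain $2^{\Omega(d)}$ examples. Theorem 4.1 carries the upper bound over to the plain model. An exponential conversion would have made it doubly exponential.

**Corollary 5.1.** *The smallest size that suffices for plain proper compression of every nonempty binary class of VC dimension $d$ is $2^{\Theta(d)}$.*

### 5.2. Ordered Compression

An *ordered* scheme of size $k$ retains a sequence of at most $k$ examples, possibly with repetitions.

**Corollary 5.2.** *Every ordered scheme of size $k\ge2$ yields a plain scheme of size $O(k\log^2k)$ whose range lies in the original range. For some binary classes, size $\Omega(k\log k)$ is necessary.*

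The proof is in Appendix E.

### 5.3. Other Learning Problems

For each problem listed in Section 2, the optimal plain size and the optimal value of $k+b$ agree up to a squared logarithmic factor. The existence of polynomial-size or near-linear compression therefore does not depend on which definition is used.

The plain schemes also handle noisy samples under zero-one loss. As in [9], one compresses the subsample on which a best concept is correct.

## 6. Conclusion

In any problem checked one example at a time, side information can be replaced by a nearly equal number of examples, with no change to the hypotheses. The channel-coding view identifies the two quantities to compare: the number of distinguishable sets available to the compressor, and the uncertainty left to the reconstructor.

**Limitations.** We do not obtain $O(k+b)$, and whether the logarithmic factors are needed remains open. The constants are large, and the codes come from a probabilistic argument with no efficiency guarantee. We do not claim that the conversion preserves stability. The theorem compares two models of compression and does not resolve the linear sample compression conjecture.

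## Appendix A. Properties of the Marking Rule

Throughout Appendices A–C, the sample $S$ has a valid kernel and $|S|>u$.

**Lemma A.1.**

1. *If level $i$ is passed, then $|M_i|\le4(i+1)n$, and $M_i$ has at most $n/(4\lambda_i)$ gaps in $S$. At a gap exit at level $i$, $|\Gamma_i|\le(4i+3)n$.*
2. *If level $i$ is passed and $M_i\subseteq B\subseteq S$, then the rule makes the same choices on $B$ as on $S$ through level $i$. At a gap exit, the same holds up to the computation of $\Gamma_i$ whenever $\Gamma_i\subseteq B\subseteq S$.*

*Proof.* (1) The claims are clear for $M_0$. A certificate and its cuts have at most $6k+g_i(2\lambda_i+3)\le3\lambda_J$ points. Step 1 therefore adds at most $3n$ points, and at a passed level step 2 adds at most $n$. Each gap of $M_i$ lies in its own gap of $\Gamma_i$, and that gap contributes $4\lambda_i$ points to $M_i\setminus\Gamma_i$.

(2) We use induction over the steps. Every certificate in $B$ is a certificate in $S$, and the first certificate in $S$ lies in $B$. So both runs select the same certificate, or both find none. Each cut is the last point of $S$ with a certain property and belongs to $B$, so it is also the last such point of $B$. Finally, if $B\supseteq M_j$, then the $2\lambda_j$ nearest neighbors on each side of a point of $\Gamma_j$ are the same in $B$ and in $S$. The same reasoning applies to $M_0$. ∎

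## Appendix B. Passing a Level Shortens the Message

A subset of $P$ is *$i$-simple* if it is a union of at most $9g_i$ intervals of $P$, each with at most $\lambda_i$ points.

**Lemma B.1 (Covering).** *Suppose level $i$ is passed and $M_i\subseteq P\subseteq S$. Let $U\subseteq V\subseteq P$ with $|U|\le k+2$ and $|V|\le6k$. Suppose that every run of $U$ in $P$, with at most one exception, satisfies one of the following:*

- *it contains $\min S$ or $\max S$;*
- *it meets a pair of $P$ that lies in $V$ and is split in $V$.*

*Then $U\setminus M_i$ lies in an $i$-simple subset of $P$. If $i=J$ and there is no exceptional run, then $U\subseteq M_J$.*

*Proof.* For $i=0$, cover $U$ by $|U|\le g_0$ singletons. Now let $i\ge1$, $g=g_i$ and $\lambda=\lambda_i$. The runs with more than $\lambda$ points, together with the exceptional run, can be covered by at most $2(k+2)/\lambda+1\le2g+1$ intervals of at most $\lambda$ points.

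Consider any other run. If it contains an end of $S$, it lies in $M_i$. Otherwise take its split pair, and let its *window* be that pair together with up to $\lambda$ neighbors in $P$ on each side. The run lies inside the window, and each point of the run is within distance $2\lambda$ of each point of the window.

If the window meets $\Gamma_i$, the run lies in $M_i$. Indeed, since $P\supseteq M_i$, the $2\lambda$-neighborhood of $\Gamma_i$ is the same in $P$ as in $S$.

The remaining windows avoid $\Gamma_i$. They have full size $2\lambda+2$, since $\Gamma_i$ contains both ends of $S$. Their spans also avoid $\Gamma_i$, since $\Gamma_i\subseteq P$. Any $g$ disjoint ones would form a certificate with $V$, and no certificate remains. So a maximal disjoint family of them has at most $g-1$ members, and every remaining window meets a member.

These windows are therefore covered by $g-1$ intervals of at most $3(2\lambda+2)\le7\lambda$ points. In total we use at most $2g+1+7(g-1)\le9g$ intervals of at most $\lambda$ points.

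For $i=J$ we have $\lambda\ge k+2$ and $g=1$, so there are no long runs and no remaining windows. ∎

**Lemma B.2 (Shifting).** *Let $X\subseteq P$, and let $T$ be an interval of $P$ that omits $\max P$. Form $X'$ by replacing each $x\in X\cap T$ with $x^+$. If $|X'|=|X|$ and $\tau(X')\ne\tau(X)$, then some pair $\{x,x^+\}$ with $x\in X\cap T$ is split in $X\cup X'$.*

*Proof.* Move the points one at a time, starting from the right. Each moves to a vacant place, and some move changes the table. Apply (T1) to that move. ∎

**Lemma B.3.** *Let $A$ be a valid kernel with the least sum of positions in $S$. If level $i$ is passed, then $A\setminus M_i$ lies in an $i$-simple subset of $S$. If level $J$ is passed, then $A\subseteq M_J$.*

*Proof.* Let $\rho(A,\beta)$ fit $S$. Consider a run $K$ of $A$ that contains neither end of $S$. Let $y$ and $y'$ be the points just before and just after $K$. The kernel $A^-=A+y-\max K$ has a smaller sum of positions. Hence $\rho(A^-,\beta)$ fails to fit some $z\in S$.

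Put $X=A^-\cup\{z\}$ and $T=K+y$, and shift as in Lemma B.2. The set $X$ does not contain both $\max K$ and $y'$, since neither is in $A^-$. The shift is therefore an order-preserving bijection from $X$ to $X'$. It maps $A^-$ to $A$, and it maps $z$ to a point of $A\cup\{z,y'\}$, which $\rho(A,\beta)$ fits. So $\tau(X)\ne\tau(X')$.

By Lemma B.2 and (T1), some pair meeting $K$ is split in $A\cup\{y,y',z\}$. Let $V$ be the union of $A$ and these sets over all such runs. Then $|V|\le4k$, and Lemma B.1 applies with $P=S$ and no exceptional run. ∎

**Lemma B.4.** *Suppose level $i$ is passed and $M_i\subseteq B\subseteq S$. A pair $e$ of $B$ is split in $B$ if and only if it is split in $M_i\cup Q\cup e$ for some $i$-simple subset $Q$ of $B$.*

*Proof.* One direction is (T1). For the other, use (T2) to choose $U\subseteq B$ with $|U|\le k+2$ in which $e$ is split. Take $U$ with the least sum of positions in $B$.

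Let $K$ be a run of $U$ in $B$ that contains neither $e$ nor $\min S$, and let $y$ be the point of $B$ before $K$. The set $U^-=U+y-\max K$ contains $e$ at the same positions as $U$ does. By minimality, $e$ is not split in $U^-$, so $\tau(U^-)\ne\tau(U)$. By Lemma B.2, some pair of $B$ meeting $K$ is split in $U+y$.

Let $V$ consist of $U$ and all these points $y$. Then $|V|\le2(k+2)\le6k$. Apply Lemma B.1, with the run containing $e$ as the exception. We obtain $U\subseteq M_i\cup Q$ for an $i$-simple $Q$, and (T1) finishes the proof. ∎

## Appendix C. Construction of the Codes

A *request* is a set of (signature, message) tuples. A code $F$ *serves* a request if $F(\sigma)=\mu$ for some $(\sigma,\mu)$ in it.

**Lemma C.1.** *Suppose there are finitely many signatures and at most $N$ messages. Given at most $2^D$ requests, where $D\ge1$, each involving at least $ND$ distinct signatures, some code serves them all.*

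*Proof.* Choose the values of $F$ independently and uniformly. A given request is missed with probability at most $(1-1/N)^{ND}\le e^{-D}$. Take a union bound. ∎

In each coded mode, we construct from $S$ a family of candidate sets $B$. Each candidate comes with a message under which it decodes correctly, and this defines a request. The constructions do not refer to the codes. We may therefore choose $F_c$ by applying Lemma C.1 to all requests that mode $c$ can produce.

It remains to count, for each mode, the signatures in a request and the bits needed to describe a request. Constants hidden in $O(\cdot)$ in this appendix do not depend on $C_1$ or $C_2$. We say that $S$ is *compressed* if $R(B)$ fits $S$ for some $B\subseteq S$ with $|B|\le u$.

### C.1. Table Mode

A *change* of $W\subseteq S$ is a pair $\{z,z^+\}$ of $S$ that is disjoint from $W$ and has $\tau(W+z)\ne\tau(W+z^+)$.

**Lemma C.2.** *If some $W\subseteq S$ with $|W|\le u-n$ has at least $2m$ changes, then $S$ is compressed.*

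*Proof.* Let $\rho(A,\beta)$ fit $S$, with $A\subseteq S$. Choose $m$ disjoint changes and discard the at most $k$ that meet $A$. Reserve $2J+1$ of the others, and call the rest active.

A candidate consists of $W\cup A$, either point of each active pair, and a fixed set of points from the reserved pairs. We choose this fixed set so that the size is $0$ modulo $2J+2$. The union $P$ of the candidates has at most $u$ points.

The points of $W\cup A$ have the same positions in all candidates, and so does the point taken from any given active pair. If two candidates differ at $\{z,z^+\}$, then $W+z$ and $W+z^+$ occupy the same positions in them. Their tables therefore differ. This gives at least $2^{m-k-2J-1}$ signatures.

The message is the pointer to $(A,\beta)$, and there are at most $N=2^b(u+1)^k$ pointers. The request is determined by $\tau(P)$, the positions of the active pairs and the pointer. This takes $D=O(uN)$ bits. Since $ND\le2^{2b}u^{O(k)}$, Lemma C.1 applies when $C_1$ is large. ∎

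From now on we assume:

**(★)** Every $W\subseteq S$ with $|W|\le u-n$ has fewer than $2m$ changes.

**Lemma C.3.** *Let $W\subseteq S$ contain a valid kernel, have $\gamma$ gaps, and satisfy $|W|\le u-n$. There is $Y\subseteq S$ with $|Y|\le\gamma+2m$ such that the following holds whenever $W\cup Y\subseteq B\subseteq S$. Some hypothesis with kernel in $W$ fits $B$, and every such hypothesis fits $S$.*

*Proof.* Divide the gaps of $W$ at the changes, and let $Y$ contain one point of each piece. The table $\tau(W+z)$ is constant on each piece. So a hypothesis with kernel in $W$ fits all points of a piece or none. The valid kernel supplies a hypothesis that fits $B$. ∎

### C.2. The Message at an Exit

Suppose the marking rule exits at level $i$. Write
$$g=g_i,\qquad\lambda=\lambda_i,\qquad s=n/\lambda=qg .$$
Level $i-1$ was passed. By Lemma B.3, a valid kernel lies in $W=M_{i-1}\cup Q$, where $Q$ is a union of at most $36g$ intervals of $S$ with at most $\lambda/4$ points each.

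By Lemma A.1, $W$ has at most $s+36g\le2s$ gaps. Take $Y$ from Lemma C.3. By (1),
$$|Q\cup Y|\le9n/q+2s+2m\le n/5000. \tag{2}$$

Every candidate below contains $W\cup Y$, and its message is the set of positions of $Q$. By Lemmas A.1 and C.3, a candidate decodes correctly if the code returns this message. There are at most $N=(u+1)^{72g}$ messages.

Since $s\ge C_2\,g\log u$, it suffices to produce $2^{\Omega(s)}$ signatures from a request that can be described in $u^{O(g)}$ bits. Lemma C.1 then applies when $C_2$ is large.

### C.3. Gap Mode

**Lemma C.4.** *Under (★), if the marking rule has a gap exit, then $S$ is compressed.*

*Proof.* The set $M_i\setminus\Gamma_i$ has more than $n$ points, and each gap of $\Gamma_i$ contains at most $4\lambda$ of them. By (2), at least $s/5$ gaps of $\Gamma_i$ contain a point outside $Q\cup Y$.

Choose one such point in each of $\lceil s/5\rceil$ gaps. Reserve $2J+1$ of these points. Group the others, in order, into at least $s/12$ couples.

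A candidate consists of $\Gamma_i\cup Q\cup Y$, either point of each couple, and a fixed set of reserved points that makes the size $2i$ modulo $2J+2$. The union of the candidates has at most $u$ points.

The positions of $\Gamma_i$ in a candidate determine how many of its points lie in each gap of $\Gamma_i$. So all candidates have different signatures, and there are at least $2^{s/12}$ of them.

To describe the request, list the points of the union in order. For each one, record whether it lies in $\Gamma_i$, in $Q$, or in a couple. This takes $O(u)$ bits. ∎

### C.4. Split Mode

**Lemma C.5.** *Under (★), if the marking rule has a split exit, then $S$ is compressed.*

*Proof.* The $q$ certificates of level $i$ provide $s$ cuts. By the definition of a certificate, each cut is at distance more than $\lambda$ in $S$ from the other cuts and from $M_{i-1}$.

The *zone* of a cut $a$ has two halves: the $\lambda/2$ points of $S$ ending at $a$, and the $\lambda/2$ points starting at $a^+$. The zones are disjoint, avoid $M_{i-1}$, and have $n$ points in total.

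Let $G$ be the union of $W$, $Y$, the sets $V$ of these certificates, and all the pairs $\{a,a^+\}$. By (T1), each pair $\{a,a^+\}$ is split in every $B$ with $G\subseteq B\subseteq S$. By (2),
$$|G\setminus M_{i-1}|\le n/5000+6kq+2s\le n/1000. \tag{3}$$

**Step 1: making split pairs sparse.** Call a zone point *free* if it is not in $G$. Let $E$ contain each free point independently with probability $1/2$, and put $P=G\cup E$. Then $|P|\le u-n$.

We bound the expected number of split pairs of $P$ that lie inside a zone. By (3), at most $2n/1000$ of them meet $G$.

For the others, fix points $x<y$ of one zone such that the interval $[x,y]$ of $S$ consists of free points. Put $P'=P\setminus[x,y]$. The set $\{x,y\}$ is a split pair of $P$ exactly when
$$E\cap[x,y]=\{x,y\}\quad\text{and}\quad\tau(P'+x)\ne\tau(P'+y).$$
The set $E\cap[x,y]$ is uniform and independent of $P'$. This event therefore has the same probability as
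$$E\cap[x,y]=\emptyset\quad\text{and}\quad\tau(P+x)\ne\tau(P+y). \tag{4}$$

If (4) holds, then $[x,y]$ contains a change of $P$. By (★) there are fewer than $2m$ changes. Each lies in at most $100$ intervals whose endpoints are at distance less than $10$. These intervals contribute at most $200m$ to the expectation.

If the endpoints are at distance $\delta\ge10$, then (4) has probability at most $2^{-\delta-1}$. These intervals contribute at most $n2^{-10}$. The expected total is therefore at most
$$2n/1000+200m+n2^{-10}\le n/250 .$$

Put $t=\lambda/16$. Call a zone *good* if it avoids $Q$, has at least $t$ points of $E$ in each half, and contains at most $t/2$ split pairs of $P$. We count the failures.

- At most $72g\le0.001s$ zones meet $Q$.
- By (3), at most $0.004s$ zones contain more than $\lambda/4$ points of $G$.
- Every other zone has at least $\lambda/4$ free points in each half. By the Chernoff bound, one of its halves has fewer than $t$ points of $E$ with probability at most $2e^{-\lambda/64}\le0.001$.
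- The expected number of zones with more than $t/2$ split pairs is at most $(n/250)/(\lambda/32)=0.128s$.

We can therefore fix $E$ so that at least $s/2$ zones are good. Reserve $2J+1$ good zones and call the other good zones active. Their number $r$ is at least $s/4$.

**Step 2: counting signatures.** For $d\in\{0,\dots,t\}^r$, form $B_d$ from $P$ as follows. In active zone $j$, delete the first $d_j$ points of $E$ from the left half and the last $t-d_j$ points of $E$ from the right half. Also delete a fixed set of points of $E$ from the reserved zones, so that $|B_d|$ is $2i+1$ modulo $2J+2$. Every $B_d$ contains $G$.

The number of deletions in each zone does not depend on $d$. Each zone therefore occupies a fixed range of positions, and an active zone occupies at least $t$ positions. The position of the cut of active zone $j$ equals a constant minus $d_j$, and it belongs to the split pattern of $B_d$.

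Let $\{x,y\}$ be split in $B_d$. Move a point from $x$ to $y$ through the intervening points of $P$, keeping $B_d\setminus\{x,y\}$ fixed. Some move changes the table, so by (T1) a split pair of $P$ lies in $[x,y]$. Hence $B_d$ has at most $t/2$ split pairs inside each active zone.

A given split pattern is thus compatible with at most $t/2$ values of each $d_j$. The number of distinct patterns is at least
$$\left(\frac{t+1}{t/2}\right)^r\ge2^{s/4}.$$

**Step 3: describing the request.** The set $Q$ avoids the good zones, so the message does not depend on $d$. It suffices to describe the split pattern as a function of $d$.

Apply Lemma B.4 at level $i-1$. A position $p$ belongs to the split pattern of $B_d$ if and only if, for some $(i-1)$-simple set $I$ of positions,
$$B_d[\{p,p+1\}]\ \text{ is split in }\ M_{i-1}\cup B_d\big[I\cup\{p,p+1\}\big]. \tag{5}$$
There are $u^{O(g)}$ choices of $(p,I)$.

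Fix one choice. The set $I$ is a union of at most $36g$ intervals of at most $4t$ positions, and each interval meets at most six active zones. A point of $B_d$ at a position in active zone $j$ depends only on $d_j$. Points at positions outside the active zones do not depend on $d$.

The truth of (5) therefore depends on at most $216g+2$ coordinates of $d$. Listing these coordinates and the corresponding truth table takes $u^{O(g)}$ bits. Doing so for every $(p,I)$, and recording $r$, $|B_d|$ and the message, describes the request in $u^{O(g)}$ bits. ∎

## Appendix D. Proof of Theorem 4.1

The map $R$ of Section 3 takes values in the range of $\rho$. Let $S$ have a valid kernel. If $|S|\le u$, retain $B=S$. The last rule of the decoder guarantees that $R(S)$ fits $S$.

Now let $|S|>u$. If (★) fails, Lemma C.2 applies. If (★) holds and the marking rule exits, Lemma C.4 or Lemma C.5 applies.

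In the remaining case level $J$ is passed, and $M_J$ contains a valid kernel by Lemma B.3. Apply Lemma C.3 to $W=M_J$. Add at most $2J+1$ further points of $S$ to $M_J\cup Y$ so that the size is $1$ modulo $2J+2$. The resulting set $B$ satisfies
$$|B|\le4(J+1)n+n+2m+2J+1\le u .$$
Enough points are available because $|S|>u$. By Lemma A.1 the reconstructor recovers $M_J$, and by Lemma C.3 its output fits $S$.

It remains to bound $u$. Since $\lambda_J=\Theta(k)$, the condition $u\ge4(J+2)n$ holds once
$$u\ge C\log(k+1)\,(b+k\log u)$$
for an absolute constant $C$. Using $k\log(1+b/k)\le2b$, we see that this is satisfied by
$$u=\big\lceil C'\log(k+1)\,\big(b+k\log(k+1)\big)\big\rceil$$
for a large absolute constant $C'$. ∎

## Appendix E. Proofs of Proposition 4.2 and Corollary 5.2

*Proof of Proposition 4.2.* (1) Take all binary functions on $d=k+b$ points. A proper $(k,b)$-scheme retains the examples on the first $k$ points and writes the remaining labels as bits.

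For the lower bound we use the counting argument of [2, 3]. The $2^d$ fully labeled samples need distinct retained sets, drawn from $2d$ possible examples. If $u<d/5$, the number of such sets is at most $2^{2dH(1/10)}<2^d$, where $H$ is the binary entropy.

(2) This is a finite version of the obstruction for squared loss in [9]. Let $L=2^b$, and take the constants $j/L$ for $0\le j<L$. The index of a best constant takes $b$ bits.

A sample with $j$ ones and $L-j$ zeros forces the output $j/L$, which is the unique minimizer of its loss. There are $\binom{u+2}{2}$ multisets of at most $u$ zeros and ones. Hence $\binom{u+2}{2}\ge L$, which gives $u\ge2^{b/2}-2$. ∎

*Proof of Corollary 5.2.* A sequence of at most $k$ examples is determined by its underlying set and $\lceil k\log(k+1)\rceil$ bits. Theorem 4.1 gives the upper bound.

For the lower bound, take all binary functions on $d=\lfloor\log k!\rfloor$ points. An ordered scheme of size $k$ retains a sample whole if it has fewer than $k$ examples. Otherwise it retains $k$ examples in an order that names a consistent function. By the count above, every plain scheme for this class has size at least $d/5=\Omega(k\log k)$. ∎
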